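# Trading synaptic complexity for feedback: optimal lifetimes of random memories

Claude

*Autonomous unpublished manuscript*

**Synapses with few states forget quickly. One remedy is to make each synapse complex. Another is to let the circuit supervise plasticity through error signals, neuromodulation or replay. We determine how these remedies trade off for dense random memories, measuring performance by an ideal observer's signal to noise ratio. We consider all rules in which $N$ synapses with $M$ states each are updated locally, with access to a clock and to $k\le N$ bits per memory from a controller that sees every synapse and remembers every message. No such rule has a memory lifetime larger than a constant times $\min\{N,\;N^{3/4}M^{1/2}+(NM)^{2/3}k^{1/3}\}$. This bound is attained, up to a constant factor, once $M$ exceeds a constant times $\log^2N$. In that range a lifetime of order $N$ is possible exactly when $M^2(k+1)$ is at least of order $N$. For fixed $M$, the optimal lifetime is $\sqrt N+k$ up to polylogarithmic factors.**

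## Introduction

A population of bounded synapses that keeps learning must also keep forgetting. If $N$ bistable synapses are modified by a stream of random memories, a memory survives at most about $\sqrt N$ later ones (Amit and Fusi, 1994). Cascades of hidden states strengthen the initial trace without improving this exponent (Fusi et al., 2005). Benna and Fusi (2015) proposed a synapse made of coupled fast and slow variables, whose trace decays as $1/\sqrt t$ and whose lifetime is almost linear in $N$. Their synapse has very many states, and to some extent it must: an $M$-state Markov synapse with binary weights has a lifetime of order at most $M\sqrt N$ (Lahiri and Ganguli, 2013).

These results suggest that synapses are complex because long memories require it. The argument has a gap, however. The bounds concern autonomous synapses, which apply a fixed rule to their own inputs. Real plasticity is gated by global signals (Frémaux and Gerstner, 2016), and memories are exchanged between brain areas (McClelland et al., 1995; Roxin and Fusi, 2013). Benna and Fusi themselves suggested that their slow variables could lie outside the synapse and be coupled to it by replay. If a little feedback could do the work of many hidden states, memory capacity would say little about synaptic complexity.

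Here we determine how much feedback is needed. We allow every local learning rule, driven by a controller with unlimited computing power, and restrict only the number $k$ of bits that the controller emits per memory. When $M$ is at least of order $\log^2N$, we find the optimal lifetime up to universal constants. A clock alone raises it from $M\sqrt N$ to $N^{3/4}M^{1/2}$. A one-bit error signal then adds nothing to the scaling. Larger amounts of feedback help in proportion to $k^{1/3}$, until the lifetime becomes linear at $M^2k\approx N$.

The exponent $1/3$ for a single clocked machine was discovered by Braverman, Garg and Zamir (2021), in their work on detecting the bias of a coin. Our contribution is the theory of many such machines coupled by feedback. Feedback destroys the independence of the synapses, and it lets the rule that a synapse follows depend on the very inputs being stored. The main step is an inequality that controls both effects.

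## The memory benchmark with feedback

As in Benna and Fusi (2015), the memory presented at time $n=1,2,\dots$ is a pattern $x_n\in\{-1,1\}^N$ of requested potentiations and depressions. All entries are independent and unbiased. Synapse $i$ has a state $s_{i,n}$ with $M\ge2$ possible values, and $S_n$ lists all $N\ge2$ states. At each step a controller emits a message $m_n$, and the synapses are then updated:

$$m_n=G_n(U,S_{n-1},x_n,m_{<n}),\qquad s_{i,n}=F_{i,n}(U,s_{i,n-1},x_{i,n},m_{\le n}).\tag{1}$$

The functions $G_n$ and $F_{i,n}$ are arbitrary. Their dependence on $n$ is the clock. The seed $U$ is independent of the memories and contains all other randomness, including initial states and stochastic transitions. The weight $w_{i,n}$ is a real function of $s_{i,n}$, which may differ between synapses.

The record of past messages is never erased. It plays the role of a slow store of unlimited size, which can be reached only through the feedback channel. A rule has *bandwidth* $k$, where $0\le k\le N$, if the entropy of its messages satisfies

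$$H(m_{n+1},\dots,m_{n+t}\mid U,x_{\le n})\le kt+N\ \text{bits}\qquad\text{for all }n\ge0,\ t\ge1.\tag{2}$$

The term $N$ leaves room for a burst. The perceptron rule with finite-state synapses has $k=1$. A replay event that imposes a binary pattern on all $N$ inputs is a message of $N$ bits, so regular replay at a rate of $R$ events per memory corresponds to $k=RN$.

The signal to noise ratio of the memory of age $t\le n$ is

$$\mathrm{SNR}(n,t)=\frac{\mathbb E\langle w_n,x_{n-t+1}\rangle}{(\mathbb E|w_n|^2)^{1/2}}.\tag{3}$$

The denominator is the standard deviation of the overlap with a pattern that was never stored. Benna and Fusi use the overlap with the stored pattern instead. The two choices nearly coincide for their synapses, but an error-correcting rule can shrink the second one without making a memory any easier to tell from a new pattern.

Let $\mathrm{SNR}^*(T)$ be the supremum, over rules of bandwidth $k$, of the SNR that is guaranteed at all times for all ages $t\le T$. The optimal lifetime $T^*$ is the largest $T$ for which some rule guarantees an SNR of at least one. Below, $c$ and $C$ are positive universal constants that may change between occurrences, and $\log$ has base two.

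## The forgetting envelope and scaling properties

Define

$$\mathcal E(T)=\sqrt{\frac NT}\;\min\Big\{1,\;M^2\Big(\frac1T+\frac kN\Big)\Big\}^{1/6},\qquad \mathcal T=\min\Big\{N,\;N^{3/4}M^{1/2}+(NM)^{2/3}k^{1/3}\Big\}.$$

**Theorem 1.** *For all $N,M,k$ as above and all $T\ge1$,*

$$\mathrm{SNR}^*(T)\le C\,\mathcal E(T),\qquad T^*\le C\,\mathcal T.$$

*These bounds hold even if the weights are arbitrary functions of the seed, all current states and all past messages. Conversely, if $M\ge C\log^2N$ and $T\le N$, then*

$$\mathrm{SNR}^*(T)\ge c\,\mathcal E(T),\qquad T^*\ge c\,\mathcal T,$$

*and rules with weights $\pm1$ achieve this.*

When $M^2<N/k$, the envelope has three parts. Up to age $M^2$ it follows the ideal law $\sqrt{N/T}$. Between $M^2$ and $N/k$ the synapses are short of states, and it falls as $T^{-2/3}$. Beyond $N/k$ it returns to $T^{-1/2}$, with an amplitude reduced by the factor $(M^2k/N)^{1/6}$. The optimal rule depends on $T$, so the envelope need not be the forgetting curve of a single rule.

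Synapses with a fixed number of states gain much less from a clock.

**Theorem 2.** *For each $M\ge2$ there is a constant $C_M$ such that, for all $N$ and $k$,*

$$c\,(\sqrt N+k)\le T^*\le C_M(\sqrt N+k)\log^{2M}N.$$

Up to logarithms, the square-root limit of simple synapses therefore survives every feedback signal of up to $\sqrt N$ bits per memory. The table collects these scalings. Its last three rows assume $C\log^2N\le M\le\sqrt N$.

| Plasticity | Optimal lifetime |
|---|---|
| Autonomous, binary weights, $M\le\sqrt N$ (Lahiri and Ganguli, 2013) | $M\sqrt N$ |
| Clock and feedback, $M$ fixed | $\sqrt N+k$, up to logarithms |
| Clock, $k\le N^{1/4}M^{-1/2}$ | $N^{3/4}M^{1/2}$ |
| Clock, $N^{1/4}M^{-1/2}\le k\le N/M^2$ | $(NM)^{2/3}k^{1/3}$ |
| Clock, $k\ge N/M^2$ | $N$ |

## Why feedback cannot do more

To keep $T$ memories above threshold, the weights must be correlated with their sum $X=x_1+\dots+x_T$. We therefore bound how much of the variance of $X$ the whole system can explain. For this purpose we also give the controller a private working memory $\kappa_n$ of $B$ bits, which it may read and rewrite at every step without using bandwidth. Theorems 1 and 2 concern $B=0$. The full configuration is $\Omega_n=(S_n,\kappa_n,m_{\le n})$.

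**Theorem 3.** *Fix the seed and the initial configuration, and let $H$ be the entropy of $m_1,\dots,m_T$. Then*

$$\mathbb E\,\big|\mathbb E[X\mid\Omega_T]\big|^2\le C\,(N+H)^{1/3}(NMT)^{2/3}+C\,BT\log^4(2T).\tag{4}$$

The first term has a simple reading. A clocked synapse that runs for $\ell$ steps can explain a variance of order at most $a(\ell)^2$, where

$$a(\ell)=\min\{\sqrt\ell,\;(M\ell)^{1/3}\}.$$

Long runs are inefficient, so one can cut the stream into $1+H/N$ runs and save one bit per synapse after each. Adding up the bound $(M\ell)^{2/3}$ over runs and synapses gives the first term of (4). The theorem says that no scheme exceeds this by more than a constant factor, however adaptively it reads and steers the synapses.

The proof assigns to each dyadic time interval the estimate of its input sum that would be correct if the messages had been fixed in advance. The controller can bias these estimates by its choice of messages. We show that on intervals of length $\ell$, one bit of choice buys a squared bias of roughly $a(\ell)^2$, far below the variance $\ell$ of the inputs. The contributions of the different timescales then form a convergent series (Methods M.1–M.4).

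The second term of (4) shows that the result is robust. A private working memory adds at most $CB\log^4N$ to the bound on the lifetime.

## Constructing an optimal rule

An ordinary counter with $M$ levels saturates after about $M^2$ steps. A clock allows the meaning of the levels to change. We use a register whose allowed values are dense in one small window and increasingly sparse away from it. The register counts its inputs only while it lies in the window. The clock moves the window along a self-similar path, and values left behind are rounded without bias. In $\ell\ge M^2$ steps the register spreads over a range of order $(M\ell)^{1/3}$, and most of that spread is due to the inputs (Methods M.5).

Each synapse runs this counter periodically and summarizes each run by one bit. With feedback, the period is about $N/k$, which is as short as the channel permits if every summary is to be reported. The slow store sends back the majority of the recent summaries, and this becomes the weight. Other synapses use shorter periods and no feedback, and they carry the memories that are too recent to have been reported (Methods M.6).

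## Discussion

For rules of the form (1), a lifetime of order $N$ requires $M^2(k+1)\ge cN$. The lifetime $N/\log N$ targeted by Benna and Fusi requires the same inequality up to logarithmic factors. Their case for complex synapses thus extends to every local rule whose feedback is a few scalar signals of logarithmic precision.

### Relation to earlier work

Braverman, Garg and Zamir (2021) showed that $O(\log\ell)$ clocked states detect a coin bias of $\ell^{-1/3+\varepsilon}$ in $\ell$ tosses, whereas a bias of $\ell^{-1/3-\varepsilon}$ needs polynomially many states. Lemmas 1 and 4 below are quantitative counterparts of those results. We prove them because we need constant factors and exponential tails. The proof of Lemma 1 adapts the comparison of spread and variance that Paterson et al. (2009) used to bound the overhang of a stack of blocks. Theorem 2 uses a Fourier bound of Steinke, Vadhan and Wan (2014), which builds on Brody and Verbin (2010) and Steinberger (2013).

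Lower bounds for tracking many coins at once (Braverman, Garg and Woodruff, 2020) constrain the total memory and leave communication free, so they do not address bandwidth. Lemma 2 uses the standard bound on selection bias by entropy (see Russo and Zou, 2016). To our knowledge, the decomposition over timescales, Theorem 3 and the resulting dependence of the lifetime on $k$ are new.

### Biological interpretations

In the regime limited by feedback, the optimal lifetime is of order $N(M^2R)^{1/3}$, where $R=k/N$ is the replay rate. Slow variables can therefore be moved out of the synapse, but keeping a linear lifetime costs about one replay event per $M^2$ memories. Below that rate the returns diminish: doubling the optimal lifetime takes about eight times as much replay. A schedule that carries no information about the memories is also a real resource, since it raises the exponent from $1/2$ to $3/4$ for synapses with about $\log^2N$ states.

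### Memory retrieval

The rules that attain Theorem 1 support retrieval by a threshold neuron. Their products $w_{i,n}x_{i,n-t+1}$ are independent signs. Suppose that the entries of a cue are flipped independently, leaving a mean overlap $\rho>0$ with the stored pattern. By Hoeffding's inequality, the neuron responds with the wrong sign with probability at most $\exp(-\rho^2\,\mathrm{SNR}^2/2)$. Independence also shows that the SNR of these rules is at least as large under the definition of Benna and Fusi.

### Limitations

The upper bounds concern the SNR (3) for dense, balanced, independent memories. They do not bound the fraction of patterns classified correctly at zero margin, and they do not cover nonlinear readouts or direct exchanges between neighboring synapses. For $M$ that grows more slowly than $\log^2N$ we do not determine the optimum. The optimal rules use a precise clock and, when feedback matters, the slow store, and neither is charged to the synapses. They show that the bound cannot be improved, and are not proposed as biochemical mechanisms.

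## Methods

For a random vector $V$ we write $\|V\|=(\mathbb E|V|^2)^{1/2}$.

### M.1 One synapse with a clock

A *clocked synapse* of length $\ell$ has a fixed initial state and deterministic updates $s_t=F_t(s_{t-1},x_t)$, with at most $M$ states at each time. Its inputs are independent fair signs. Its *score* is $Z=\mathbb E[x_1+\dots+x_\ell\mid s_\ell]$.

**Lemma 1.** *There is a universal $C_0\ge1$ such that $\mathbb E\exp\big(|Z|/(C_0a(\ell))\big)\le C_0$.*

*Proof.* Jensen's inequality and Hoeffding's lemma give $\mathbb E e^{|Z|/\sqrt\ell}\le2\sqrt e$. It remains to treat the scale $(M\ell)^{1/3}$.

*Comparison with a walk.* Let $Z_t$ be the score after $t$ steps. It takes at most $M$ values, and $Z_{t+1}=\mathbb E[Z_t+x_{t+1}\mid s_{t+1}]$. Let $A_t$ be the set of integers at distance less than 2 from some value of $Z_t$. This set is deterministic and $|A_t|\le4M$. With independent fair signs $\epsilon_t$, define

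$$Y_0=0,\qquad Y_{t+1}=Y_t+\epsilon_{t+1}\mathbf 1[Y_t\in A_t].$$

We claim that $\mathbb E|Z_t-y|\le\mathbb E|Y_t-y|$ for all real $y$. We use induction, together with the identity $\mathbb E|z+\epsilon|=|z|+(1-|z|)_+$ and the inequality $\mathbb E|Z_{t+1}-y|\le\mathbb E|Z_t+\epsilon-y|$.

If $y$ is at distance at least 1 from every value of $Z_t$, then

$$\mathbb E|Z_t+\epsilon-y|=\mathbb E|Z_t-y|\le\mathbb E|Y_t-y|\le\mathbb E|Y_{t+1}-y|.$$

Otherwise every integer at distance less than 1 from $y$ belongs to $A_t$. The induction hypothesis at $y\pm1$ then gives

$$\mathbb E|Z_t+\epsilon-y|\le\mathbb E|Y_t+\epsilon-y|=\mathbb E|Y_{t+1}-y|.$$

This proves the claim. Both variables have mean zero. On a finite set, a convex function is an affine function plus a nonnegative combination of functions $|\cdot-y|$. Hence $\mathbb Ef(Z)\le\mathbb Ef(Y_\ell)$ for every convex $f$.

*Variance.* Consider any walk started at zero that, depending on its past, either rests or makes a fresh fair step, and that can move at time $t$ only from a deterministic set of at most $4M$ sites. Let $p_t$ be the probability of a move, so that $V=\mathbb EY_\ell^2=\sum_tp_t$.

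Take an independent copy $Y'$. The process $|Y_t-Y'_t|$ is a submartingale, and it gains 1 on average when both copies move from the same site. By the Cauchy–Schwarz inequality, that event has probability at least $p_t^2/(4M)$. Therefore

$$V^2\le\ell\sum_tp_t^2\le4M\ell\;\mathbb E|Y_\ell-Y'_\ell|\le4M\ell\sqrt{2V},$$

and so $\sqrt V\le2(M\ell)^{1/3}$.

*Tails.* Let $g=\lceil4(M\ell)^{1/3}\rceil$, and let $\theta_j$ be the first time at which $Y$ reaches $jg$. Condition on $\theta_j\le\ell$, and regard the path up to $\theta_j$ as known from the start. Then $Y_t-Y_{\min(t,\theta_j)}$ is a walk of the kind just considered, with sets $A_t-jg$. By Kolmogorov's maximal inequality, it reaches $g$ with probability at most $1/4$.

The same argument applies to $-Y$, so $\mathbb P(|Y_\ell|\ge jg)\le2\cdot4^{-j}$. Since $e<4$, we obtain $\mathbb Ee^{|Z|/g}\le\mathbb Ee^{|Y_\ell|/g}\le C$. ∎

### M.2 The bias caused by choosing a message

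**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent and finitely valued, and let $\pi$ be any function of them. For each value $p$ of $\pi$, let $\sigma_i^p$ and $R_i^p$ be functions of $\xi_i$ alone. Suppose that, for every $p$,*

$$|R_i^p|\le\Lambda,\qquad\sum_i\mathbb E\big(\mathbb E[R_i^p\mid\sigma_i^p]\big)^2\le\beta.$$

*Then $\big\|\mathbb E[R^\pi\mid\pi,\sigma^\pi]\big\|^2\le6\Lambda^2H(\pi)+4\beta$.*

*Proof.* For an event $A$ of positive probability, Jensen's inequality gives

$$\mathbb E[f\mid A]\le\ln\mathbb Ee^f+\ln\frac1{\mathbb P(A)}.\tag{5}$$

Fix $p$ and put $b_i=\mathbb E[R_i^p\mid\sigma_i^p]$. Given $\sigma^p=s$, the coordinates of $R^p$ are independent with means $b_i$. Hoeffding's lemma bounds the conditional value of $\ln\mathbb Ee^{\langle\theta,R^p-b\rangle}$ by $\Lambda^2|\theta|^2/2$. Let

$$\mu(s)=\mathbb E[R^p-b\mid\sigma^p=s,\pi=p],\qquad q(s)=\mathbb P(\pi=p\mid\sigma^p=s).$$

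Applying (5) conditionally, with $\theta=\mu(s)/\Lambda^2$, gives $|\mu(s)|^2\le2\Lambda^2\ln(1/q(s))$. By Bayes' rule, $\mathbb E[1/q\mid\pi=p]\le1/\mathbb P(\pi=p)$. Hence

$$\mathbb E[|\mu|^2\mid\pi=p]\le2\Lambda^2\ln\frac1{\mathbb P(\pi=p)}.$$

The $b_i$ are independent, and $e^y\le1+2y$ on $[0,1]$. Thus $\ln\mathbb Ee^{|b|^2/\Lambda^2}\le2\beta/\Lambda^2$, and (5) gives

$$\mathbb E[|b|^2\mid\pi=p]\le2\beta+\Lambda^2\ln\frac1{\mathbb P(\pi=p)}.$$

On $\{\pi=p\}$, the conditional mean in the lemma is $\mu+b$. Use $|\mu+b|^2\le2|\mu|^2+2|b|^2$ and average over $p$. Measuring entropy in bits only enlarges the bound. ∎

### M.3 Decomposition over timescales

The next lemma converts any bound on isolated synapses into a bound on synapses with feedback.

**Lemma 3.** *In the setting of Theorem 3, suppose that $J\ge1$ and that $2^J$ divides $T$. For $0\le j\le J$, let $\Lambda_j\ge1$ and $\tau_j$ be such that every clocked synapse of length $2^j$ has $\mathbb E(|Z|-\Lambda_j)_+^2\le\tau_j^2$. Suppose also that every clocked synapse of length $2^J$ has $\mathbb EZ^2\le V_*$. Put*

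$$e_j=\Lambda_j^2\,(H+BT2^{-j})+NT2^{-j}\tau_j^2.$$

*Then*

$$\big\|\mathbb E[X\mid\Omega_T]\big\|\le C\Big(\sqrt{NT2^{-J}V_*}+\sum_{j=0}^J\sqrt{e_j}\Big).$$

*Proof.* At level $j$, divide time into consecutive intervals $I=(u,v]$ of length $2^j$. Let $\pi_I$ consist of the messages emitted during $I$ together with $\kappa_v$, and put $h_I=H(\pi_I\mid\Omega_u)$. The configuration $\Omega_u$ contains all earlier messages, so the chain rule gives

$$\sum_{I\text{ at level }j}h_I\le H+BT2^{-j}.\tag{6}$$

*Forced runs.* Fix $\Omega_u$ and a value $p$ of $\pi_I$. In the *forced run* on $I$, the synapses receive the messages listed in $p$, whatever their inputs are. Each synapse is then a clocked synapse driven by its own inputs $\xi_i=(x_{i,t})_{t\in I}$. On the event $\pi_I=p$, the forced run and the true run coincide. Given $\Omega_u$, knowing $\pi_I$ and the final synaptic states is the same as knowing $\Omega_v$.

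For $j\ge1$, define a vector $\hat Z_I$ as follows. Take the score function of synapse $i$ in the forced run with the messages actually emitted. Evaluate it at the actual state $s_{i,v}$, and clip the result to $[-\Lambda_j,\Lambda_j]$. This is coordinate $i$ of $\hat Z_I$. It depends only on $s_{i,u}$, $s_{i,v}$ and $m_{\le v}$. At level zero, put $\hat Z_I=x_v$.

Let $d_I=\mathbb E[\hat Z_I\mid\Omega_u]$. For an interval with first and second halves $I'$ and $I''$, let

$$R_I=\hat Z_{I'}+\hat Z_{I''}-\hat Z_I.$$

*Three estimates.* We apply Lemma 2 with $\pi=\pi_I$, conditionally on $\Omega_u$, and then average over $\Omega_u$.

First take the $\sigma_i^p$ to be constant. In a forced run an unclipped score has mean zero, so a clipped score has mean at most $\tau_j$ in absolute value. This gives

$$\|d_I\|^2\le6\Lambda_j^2h_I+4N\tau_j^2.\tag{7}$$

At level zero this holds because $d_I=0$.

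Next take $\sigma_i^p$ to be the final state of synapse $i$ in the forced run. At level $J$ we obtain

$$\|\hat Z_I\|^2\le6\Lambda_J^2h_I+4NV_*.\tag{8}$$

Finally, keep this choice of $\sigma_i^p$, and let $R_i^p$ be coordinate $i$ of $R_I$ computed from the states of the forced run. It is a function of $\xi_i$, bounded by $\Lambda_j+2\Lambda_{j-1}$. Before clipping, the two terms for the halves add up to the conditional mean of $\sum_{t\in I}x_{i,t}$ given the middle and final states. (For $j=1$ they add up to the sum itself.) Their conditional mean given the final state is therefore the score of $I$.

Thus the unclipped version of $R_i^p$ has conditional mean zero given $\sigma_i^p$. Clipping changes it by at most $\tau_j+2\tau_{j-1}$ in $L^2$. It follows that

$$\big\|\mathbb E[R_I\mid\Omega_u,\Omega_v]\big\|^2\le6(\Lambda_j+2\Lambda_{j-1})^2h_I+4N(\tau_j+2\tau_{j-1})^2.\tag{9}$$

*Adding the intervals.* Let $Q_j$ be the sum of $\hat Z_I-d_I$ over the intervals at level $j$. Then $Q_0=X$, and

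$$Q_{j-1}-Q_j=\sum_{I\text{ at level }j}D_I,\qquad D_I=R_I-d_{I''}-d_{I'}+d_I.$$

Each $D_I$ is a function of $\Omega_u$ and the inputs in $I$, and $\mathbb E[D_I\mid\Omega_u]=0$.

Let $\mathcal G_j$ record the configurations at all multiples of $2^j$, including $\Omega_T$. Prescribing these configurations imposes a separate condition on the inputs of each interval. Consequently

$$\bar D_I:=\mathbb E[D_I\mid\mathcal G_j]=\mathbb E[D_I\mid\Omega_u,\Omega_v].$$

The vector $\bar D_I$ is determined by time $v$ and has mean zero given the inputs up to time $u$. The vectors $\bar D_I$ at a given level are therefore orthogonal in $L^2$.

Moreover, $d_{I'}$ and $d_I$ are functions of $\Omega_u$. So $\bar D_I$ is obtained from $\mathbb E[R_I-d_{I''}\mid\Omega_u,\Omega_v]$ by subtracting its conditional mean given $\Omega_u$, and

$$\|\bar D_I\|\le\big\|\mathbb E[R_I\mid\Omega_u,\Omega_v]\big\|+\|d_{I''}\|.$$

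Using (6), (7) and (9), we conclude that

$$\big\|\mathbb E[Q_{j-1}-Q_j\mid\Omega_T]\big\|^2\le\sum_I\|\bar D_I\|^2\le C(e_j+e_{j-1}).$$

The summands of $Q_J$ are also orthogonal, so (6) and (8) give $\|Q_J\|^2\le6e_J+4NT2^{-J}V_*$. The lemma follows from $X=Q_J+\sum_{j=1}^J(Q_{j-1}-Q_j)$ and the triangle inequality. ∎

### M.4 Proof of Theorem 3 and of the upper bounds in Theorem 1

Put $L=NT/(N+H)$. The left side of (4) is at most $\mathbb E|X|^2=NT$, which suffices if $L<2$.

Otherwise choose $J$ with $2^J\le L<2^{J+1}$. Append idle steps until the length is a multiple $T'\le2T$ of $2^J$. The extra inputs have conditional mean zero, so they do not change the quantity to be bounded. Note that $NT'2^{-J}\le4(N+H)$.

Write $a_j=a(2^j)$. By Lemma 1 and the inequality $y_+^2\le2e^y$, the hypotheses of Lemma 3 hold with

$$\Lambda_j=C_0(J-j+1)\,a_j,\qquad\tau_j^2=Ca_j^2e^{-(J-j)},\qquad V_*=Ca_J^2.$$

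We have $a_j\le2^{-(J-j)/3}a_J$ and $a_j^2\le2^j$. Hence

$$\sqrt{e_j}\le C(J-j+1)\Big(2^{-(J-j)/3}a_J\sqrt{N+H}+\sqrt{BT}\Big).$$

Summing over $j$ gives

$$\big\|\mathbb E[X\mid\Omega_T]\big\|\le Ca_J\sqrt{N+H}+C\sqrt{BT}\,\log^2(2T).$$

Since $a_J^2\le(ML)^{2/3}$, this proves (4). ∎

For Theorem 1, take any window of $T$ memories ending at a time $n$, and let $X$ be their sum. Condition on the seed and on everything before the window. By the Cauchy–Schwarz inequality,

$$\sum_{t=1}^T\mathrm{SNR}(n,t)\le\big\|\mathbb E[X\mid U,x_{\le n-T},\Omega_n]\big\|.$$

The bound (4) is concave in $H$, whose average is at most $kT+N$ by (2). With $B=0$, the right side above is therefore at most

$$\min\big\{\sqrt{NT},\;C(N+kT)^{1/6}(NMT)^{1/3}\big\}\le C\,T\,\mathcal E(T).$$

This proves the bound on $\mathrm{SNR}^*(T)$. If every term of the sum is at least one, then $T\le N$ and

$$T\le CNM^{2/3}\big(T^{-1/3}+(k/N)^{1/3}\big),$$

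which gives $T\le C\mathcal T$. Keeping the second term of (4) gives $T\le C(\mathcal T+B\log^4N)$ in the same way. ∎

### M.5 A counter with a moving window

**Lemma 4.** *If $M\ge C\log^2(2\ell)$, there is a randomized clocked synapse of length $\ell$ with an output $o\in\{-1,1\}$ such that*

$$\mathbb Eo=0,\qquad\mathbb E[o\,x_t]\ge0\ \text{ for all }t,\qquad\sum_t\mathbb E[o\,x_t]\ge c\,a(\ell).$$

*Proof.* Let $h$ be the largest power of two not exceeding $M/8$.

If $\ell<h^2$, add up the inputs until the sum $Y$ reaches $\pm g$, where $g=\lfloor\sqrt\ell\rfloor$. Output a sign of mean $Y_\ell/g$. The expected number of additions is $\mathbb EY_\ell^2$. It is at least $g^2\,\mathbb P(\text{stopped})$ and at least $\ell\,\mathbb P(\text{not stopped})$, hence at least $g^2/2$. The correlations with the inputs are nonnegative and add up to at least $g/2$.

Now suppose that $\ell\ge h^2$. Let $J$ be the largest integer with $8^Jh^2\le\ell$, and let $r$ be the smallest power of two with $r\ge J+1$. Put

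$$K=32r,\qquad h_j=2^jh,\qquad\Delta=h_J.$$

The hypothesis on $M$ ensures $K\le h$, so $h/K$ and $h^2/r$ are integers.

*The schedule.* The synapse holds an integer $Y$, initially $Y_0=3\Delta/2$. The task $(j,i)$ has the window $[ih_j,(i+3)h_j]$ and is defined recursively.

- Task $(0,i)$ lasts $h^2/r$ steps. At each step it adds the input to $Y$ if $Y$ is in the interior of the window.
- For $j\ge1$, task $(j,i)$ performs eight tasks of level $j-1$. It performs those with indices $2i,\,2i+1,\,2i+2,\,2i+3$ respectively $1,3,3,1$ times. Their windows lie inside its own.
- At the end of any task of level $j$, if $Y$ is in its window, $Y$ is rounded without bias to a neighboring multiple of $h_j/K$. Rounding takes no extra step.

The synapse performs task $(J,0)$ a total of $r$ times. This takes $8^Jh^2\le\ell$ steps, after which it rests.

*The number of states.* A completed task of level $j$ either leaves $Y$ untouched or leaves it in its window at a multiple of $h_j/K$. At any moment, therefore, $Y$ is one of the following:

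- a multiple of $\Delta/K$ in $[0,3\Delta]$;
- a multiple of $h_{j-1}/K$ in the window of the running task of some level $j\ge1$;
- an integer in the window of the running task of level zero.

These sets depend only on the time. Together they have at most $(J+1)(6K+1)+3h+1\le M$ elements.

*A summation formula.* The register is a martingale in $[0,3\Delta]$. Its final variance $V\le9\Delta^2/4$ equals the expected number $A$ of additions plus the total variance due to rounding.

Let $f_0=0,f_1,\dots,f_n$ be deterministic functions whose derivatives are $\gamma$-Lipschitz. Let $Y^{(1)},\dots,Y^{(n)}$ be the values of the register at successive fixed points of the schedule, and put $Y^{(n+1)}=Y_\ell$. Then

$$\Big|\mathbb Ef_n(Y_\ell)-\sum_{l=1}^n\mathbb E(f_l-f_{l-1})(Y^{(l)})\Big|\le\frac{\gamma V}2.\tag{10}$$

Indeed, the difference equals $\sum_l\mathbb E[f_l(Y^{(l+1)})-f_l(Y^{(l)})]$, and the linear terms in Taylor's formula have mean zero.

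We apply (10) to sums of quadratic B-splines. Let $\phi(y)$ equal $y^2/2$ on $[0,1]$, equal $3/4-(y-3/2)^2$ on $[1,2]$, equal $(3-y)^2/2$ on $[2,3]$, and vanish elsewhere. Its derivative is 2-Lipschitz, and it satisfies the classical identities

$$\sum_{i\in\mathbb Z}\phi(y-i)=1,\qquad4\phi(y)=\phi(2y)+3\phi(2y-1)+3\phi(2y-2)+\phi(2y-3).$$

Give task $(j,i)$ the *bump* $(h_j^2/r)\,\phi(y/h_j-i)$. By the second identity, the bump of a task is the sum of the bumps of its eight subtasks. The bumps of all tasks at any one level thus add up to $\Phi(y)=\Delta^2\phi(y/\Delta)$.

Take a partial sum of the bumps at one level, in the order of the schedule. It can be regrouped into at most $r$ bumps of level $J$ and at most seven of each lower level. Even if we add a fraction of one more bump, its derivative has Lipschitz constant at most $(2/r)(r+7J+1)\le16$.

*The register spreads.* Divide each bump of level zero equally among the steps of its task, and let $f_l$ be the running sum. Each increment is $\phi(y/h-i)$, which is at most the indicator of the interior of the window. Evaluating (10) just before each step gives $\mathbb E\Phi(Y_\ell)\le A+8V\le9V$. Taylor's formula also gives $\mathbb E\Phi(Y_\ell)\ge3\Delta^2/4-V$. Hence $V\ge3\Delta^2/40$.

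*Rounding contributes little.* Fix $j$. Let $f_l$ be the sum of the first $l$ bumps of level $j$ together with their translates by $\pm h_j$ and $\pm2h_j$. By the first identity, each increment is at least $h_j^2/r$ on the window of its task, and it is nonnegative elsewhere. Here $\gamma=80$ and $f_n\le5\Delta^2$.

Let $n_j$ be the expected number of roundings at level $j$. Evaluating (10) just before each scheduled rounding at that level gives

$$\frac{h_j^2}{r}\,n_j\le5\Delta^2+40V\le95\Delta^2.$$

Each such rounding has variance at most $h_j^2/(4K^2)$. There are at most $r$ levels, so the total variance due to rounding is at most $24r^2\Delta^2/K^2<\Delta^2/40$. Therefore $A\ge\Delta^2/20$.

*The output.* Let $o$ have conditional mean $(Y_\ell-Y_0)/(3\Delta/2)$. By the martingale property, $\mathbb E[(Y_\ell-Y_0)x_t]$ is the probability of an addition at step $t$. The correlations $\mathbb E[o\,x_t]$ are thus nonnegative and add up to at least $\Delta/30$. Finally, $\Delta^3=8^Jh^3\ge M\ell/128$. ∎

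### M.6 Proof of the lower bounds in Theorem 1

A synapse of *type* $(\ell,P)$, with $P$ odd, runs the counter of Lemma 4 in consecutive periods of length $\ell$. The counter uses $\lfloor M/8\rfloor$ states, and the phase of the periods is uniformly random. The weight is the majority of the last $P$ outputs.

If $P=3$, the synapse can store those outputs itself. Alternatively, for any $P$, the controller reports each output and sends back the new majority, which the synapse stores. This costs two bits per period. Different synapses use independent randomness, and the system is initialized by running it on dummy memories drawn from the seed.

A memory of age $t$ with $\ell\le t\le P\ell$ lies in one of the last $P$ completed periods, at a uniformly random position. The outputs of different periods are independent fair signs. The conditional mean of their majority, given one output $o$, is $o$ times a coefficient of at least $c/\sqrt P$. Hence

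$$\mathbb E[w_{i,n}x_{i,n-t+1}]\ge\frac{c\,a(\ell)}{\ell\sqrt P}\qquad(\ell\le t\le P\ell).\tag{11}$$

At all other ages this correlation is nonnegative.

For a power of two $L$, a *mixed* synapse chooses the type $(\ell,3)$, with $\ell\in\{1,2,4,\dots,L\}$, with probability proportional to $\sqrt\ell$. This probability is at least $c\sqrt{\ell/L}$. Since $a(\ell)/\sqrt\ell$ is nonincreasing, (11) gives a mean signal of at least $c\,a(L)/L$ at every age $t\le3L$. Mixed synapses use no feedback.

If $k\le N/T$, let $L$ be the largest power of two not exceeding $T$, and make all synapses mixed.

If $k>N/T$, let $L$ be the smallest power of two with $L\ge N/k$, so that $L<2T$. Give $\lfloor N/2\rfloor$ synapses the type $(L,P)$, where $P$ is the smallest odd integer with $P\ge T/L$, and make the others mixed. In $t$ steps the messages contain at most $N(t/L+1)\le kt+N$ bits. Since $P\le5T/L$, the first group has a signal of at least $c\,a(L)/\sqrt{LT}$ at ages from $L$ to $T$. The mixed group does as well, up to a constant, at younger ages.

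In both cases $|w_n|^2=N$, and $L$ is within a constant factor of $(1/T+k/N)^{-1}$. So for all $t\le T$,

$$\mathrm{SNR}(n,t)\ge c\sqrt{\frac NT}\,\frac{a(L)}{\sqrt L}\ge c\,\mathcal E(T).$$

Because $L\le2N$, the hypothesis $M\ge C\log^2N$ covers every use of Lemma 4.

Finally, $\mathcal E(\mathcal T)\ge c$ and $\sqrt T\,\mathcal E(T)$ is nonincreasing. The SNR is therefore at least one when $T$ is a sufficiently small constant times $\mathcal T$. If that number is below one, it is enough to note that overwriting all weights at each step gives $T^*\ge1$. ∎

### M.7 Proof of Theorem 2

We use Theorem B.1 of Steinke, Vadhan and Wan (2014) in the following form. If $f:\{-1,1\}^n\to\{0,1\}$ is computed by a read-once branching program of width $W\ge3$, that is, by a clocked machine with $W$ states, then

$$\sum_t|\mathbb E[fx_t]|\le C_W\log^{W-2}(2n).$$

Let a final state $s$ of a clocked synapse of length $\ell$ have probability $p>0$ and score $Z(s)$. Run the synapse $r=\lfloor1/p\rfloor$ times, and let $f$ indicate that some run ends in $s$. This requires $M+1$ states, and

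$$\sum_t\mathbb E[fx_t]=rp(1-p)^{r-1}Z(s).$$

The coefficient of $Z(s)$ is at least $1/(2e)$. Hence $|Z(s)|\le C_M\log^{M-1}(2\ell/p)$.

Suppose that a rule has lifetime $T\ge2$. We know from M.4 that $T\le N$. Pad the window to a length $2^J<2N$. For lengths up to $2^J$, every state of probability at least $N^{-4}$ has $|Z(s)|\le\Lambda:=C_M\log^{M-1}N$. Scores never exceed $2N$, so Lemma 3 applies with

$$\Lambda_j=\Lambda,\qquad\tau_j^2=4M/N^2,\qquad V_*=\Lambda^2+4M/N^2.$$

It gives $\|\mathbb E[X\mid\Omega_T]\|\le C_M\sqrt{N+H}\,\log^MN$. Averaging as in M.4 yields $T\le C_M\sqrt{N+kT}\,\log^MN$, which implies the upper bound.

For the lower bound, let each binary synapse copy its input with probability $1/T$, as in Amit and Fusi (1994). The SNR is at least $\sqrt N/(eT)$ up to age $T$, so $T^*\ge c\sqrt N$.

If $k\ge2$, we can instead give nonzero weights to only $\lfloor k/2\rfloor$ synapses. The controller reports each of their inputs and sends back the majority of the last $T$, with $T$ odd. The SNR is then at least $c\sqrt{k/T}$, so $T^*\ge ck$. ∎
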